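# Lebesgue Constants and the Risk of Covariance Localization for High Dimensional Tensor Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the shape of a localization function affects the rate at which it estimates a lattice covariance matrix. Take $n$ observations on $p$ sites and a coordinatewise monotone localization function. Suppose its window has volume $V\le n$ and scales at most half the sides of the lattice, and that $\log p\le n$. We show that the largest mean squared stochastic error in the spectral norm, over sub-Gaussian distributions, is of exact order $(V+\Lambda^2\log p)/n$, where $\Lambda$ is the Lebesgue constant of the window. For polynomially decaying multi-bandable covariances on lattices with sides at least $2n$, a right-continuous flat-top function is therefore rate optimal for all $\log p\le n$ if and only if its Fourier transform is integrable. When $\log p$ is large, banding loses a logarithmic factor and a spherical cutoff loses a polynomial one, at every fixed choice of scales. Bounded Vitali variation is neither necessary nor sufficient for optimality.

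**MSC:** Primary 62H12; secondary 62C20, 60B20.

**Keywords:** Covariance matrix estimation; Lebesgue constant; localization; minimax rate; sub-Gaussian distribution.

## 1. Introduction

When variables are ordered and distant ones are weakly correlated, the sample covariance matrix is improved by damping its entries away from the diagonal. Bickel and Levina (2008) studied a hard cutoff, known as banding. Cai, Zhang and Zhou (2010) found the minimax rate in the spectral norm and attained it for sub-Gaussian data with a linear taper. Xiao and Bunea (2014) showed that banding attains the same rate for Gaussian data. Huang, Ing and Tsay (2026) made both estimators adaptive under a Hanson–Wright type condition.

A lattice of order $d\ge2$ offers many more shapes, including boxes, balls, product tapers and radial tapers. Al-Ghattas et al. (2024) analyzed product tapers for Gaussian fields. Sun, Chen and Qiu (2026) introduced the multi-bandable class and a localization estimator with a general monotone weight function. Their main theorem states that every flat-top function of bounded Vitali variation attains the minimax rate for sub-Gaussian data. Together, these results suggest that the size of the window matters and its shape does not.

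We ask which localization functions are rate optimal for sub-Gaussian data, and how much the others lose. The answer depends on the shape through one number, the $L_1$ norm $\Lambda$ of the trigonometric polynomial whose coefficients are the weights. In the range described in the abstract, the worst-case stochastic error is of order
$$
\frac{V+\Lambda^2\log p}{n}.
$$

The lower bound comes from a Gaussian mixture whose covariance is a multiple of the identity. It shows that the optimality of banding does not extend from Gaussian to sub-Gaussian data, even for $d=1$. It also shows that Lemma 2 and Theorem 1 of Sun, Chen and Qiu (2026, January version) do not hold in their stated generality.

The upper bound shows that neither $\Lambda$ nor any logarithm multiplies $V$. It requires no smoothness of the weight function, and so covers functions of infinite Vitali variation.

Section 2 gives the setting and the existing bounds. Section 3 introduces the Lebesgue constant and the least favorable distribution. Section 4 contains the main results, and Section 5 concludes. The proofs are in the supplementary material (SM), which follows the text.

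## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\circ$ for the entrywise product. The principal submatrix of $A$ on a set $B$ is $A_B$. Absolute values and ratios of vectors are taken coordinatewise. Positive constants $c,C$, and those implicit in $\asymp$, may depend on the fixed parameters $d,\rho,\epsilon,c_0,C_0,\alpha_\ell$ introduced below. They never depend on the sample size, the lattice or the scales.

Let $\mathcal S=\prod_{\ell=1}^d\{1,\dots,p_\ell\}$ have $p\ge2$ sites. We observe $n\ge2$ independent copies $X_1,\dots,X_n$ of a vector $X\in\mathbb R^{\mathcal S}$ with covariance $\Sigma=[\sigma_{st}]$. The unbiased sample covariance matrix is $S_n=[\hat\sigma_{st}]$. Let $\mathcal G$ be the set of laws satisfying
$$
\mathbb P\{|v^{\mathsf T}(X-\mathbb EX)|>x\}\le e^{-\rho x^2/2}\qquad\text{for all }x>0,\ \|v\|=1. \tag{2.1}
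$$
This is the distributional assumption of Cai, Zhang and Zhou (2010) and of Sun, Chen and Qiu (2026).

The multi-bandable class consists of the covariance matrices with $\|\Sigma\|\le\epsilon^{-1}$ and
$$
\max_s\sum_{t:\ |s_\ell-t_\ell|>k_\ell\text{ for some }\ell}|\sigma_{st}|\le\tau(k)\qquad\text{for all }k\in\{0,1,\dots\}^d .
$$
Except in one example, we take $\tau(k)=C_0\sum_\ell\max(k_\ell,1)^{-\alpha_\ell}$ with $\alpha_\ell>0$. Let $\mathcal P$ be the set of laws in $\mathcal G$ whose covariance is in this class, and put
$$
r_{n,p}=n^{-\gamma}+\frac{\log p}{n},\qquad \gamma=\frac{2}{2+\sum_\ell\alpha_\ell^{-1}}. \tag{2.2}
$$
This is the Gaussian minimax lower bound on large lattices (Sun, Chen and Qiu, 2026, Theorem 3; Cai, Zhang and Zhou, 2010, for $d=1$). We therefore call an estimator *rate optimal* when its risk over $\mathcal P$ is $O(r_{n,p})$. None of our proofs uses that lower bound.

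For a vector $k$ of integer scales $1\le k_\ell\le p_\ell$, the localization estimator is
$$
\mathcal L_h(S_n;k)=M\circ S_n,\qquad M_{st}=h(|s-t|/k).
$$
Put $V=V(k)=\prod_\ell k_\ell$. We call $\mathbb E\|M\circ(S_n-\Sigma)\|^2$ the *stochastic error*.

For Gaussian data, the argument of Xiao and Bunea (2014) bounds the stochastic error by $C(V+\log p)/n$. It uses only the support and the boundedness of the weights. Arbitrary weight matrices were studied by Levina and Vershynin (2012), and beyond the Gaussian case by Chen, Gittens and Tropp (2012). Under (2.1), Theorem 3.1 of the latter paper gives the order
$$
\frac{V\log p}{n}+\Big\{\frac{V\log p\,\log(np)}{n}\Big\}^2. \tag{2.3}
$$
Neither bound distinguishes between shapes.

Cai, Ren and Zhou (2013) found banding to be suboptimal for Toeplitz matrices with a smooth spectral density. That loss comes from the bias. The loss found here occurs when the bias is zero.

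## 3. Methodology

### 3.1. The Lebesgue Constant of a Localization Function

**Assumption 1.** The function $h:[0,\infty)^d\to[0,1]$ is non-increasing in each coordinate and vanishes when $\max_\ell z_\ell\ge1$. Moreover, $h(0)=1$ and $h(c_0\mathbf 1)\ge1/2$ for some $c_0\in(0,1)$.

**Assumption 2.** The function has a flat top, that is, $h(c_0\mathbf 1)=1$.

The second assumption is used only for the bias. Let $H(z)=h(|z|)$ on $\mathbb R^d$, and let $\widehat H(\omega)=\int H(z)e^{-2\pi\mathrm i\,\omega\cdot z}dz$. Define the kernel and the *Lebesgue constant*
$$
K(\theta)=\sum_{\delta\in\mathbb Z^d}H(\delta/k)e^{2\pi\mathrm i\,\delta\cdot\theta},\qquad
\Lambda=\Lambda_h(k)=\int_{[-1/2,1/2]^d}|K(\theta)|\,d\theta .
$$
The kernel is real and even, and $\Lambda\ge h(0)=1$.

It is classical that $\Lambda$ is the norm of the map $A\mapsto M\circ A$ on the infinite lattice; see Bennett (1977). For banding it reflects the logarithmic norm of triangular truncation (Kwapień and Pełczyński, 1970). The following estimates are of a familiar type in summability theory (Trigub and Belinsky, 2004). We prove them in the form needed.

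**Lemma 1.** *Under Assumption 1, the following hold.*

*(a) $\Lambda^2\le CV\log^2(ek_{\max})/k_{\max}$. If $d\ge2$, then also $\Lambda^2\le CV/k_{\min}$.*

*(b) For $0<R\le k_{\min}/2$,*
$$
\Lambda\ge\int_{\|\omega\|\le R}|\widehat H(\omega)|\,d\omega-CR^{d/2}k_{\min}^{-1/2}.
$$

*(c) Suppose $h$ is right-continuous, meaning that $h(z+x\mathbf 1)\to h(z)$ as $x\downarrow0$ for every $z$. Then $\Lambda\le\|\widehat H\|_{L_1}$ for every $k$.*

### 3.2. A Least Favorable Mixture

Suppose $2k_\ell\le p_\ell$ for all $\ell$. Let $\Theta$ be the convolution operator on $\ell_2(\mathbb Z^d)$ with symbol $\operatorname{sgn}K$. It is real and symmetric, and $\|\Theta\|\le1$.

Place $T=\prod_\ell\lfloor p_\ell/(2k_\ell)\rfloor$ disjoint boxes $B_1,\dots,B_T$ with sides $2k_\ell$ in $\mathcal S$. Let $\sigma=\min(\rho^{-1},\epsilon^{-1})/2$. Draw independent fair signs $\eta_1,\dots,\eta_T$, and then draw
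$$
X\mid\eta\ \sim\ \mathcal N\Big(0,\ \sigma I+\frac\sigma2\sum_{j=1}^T\eta_j\Theta_{B_j}\Big), \tag{3.1}
$$
where each $\Theta_{B_j}$ is extended by zeros. The signs are drawn afresh for each observation. Thus the local correlation pattern changes from one observation to the next and averages to white noise.

**Proposition 1.** *Under Assumption 1, if $2k_\ell\le p_\ell$ for all $\ell$ and $\log p\le n$, the law (3.1) belongs to $\mathcal G$, has covariance $\Sigma=\sigma I$, and satisfies*
$$
\mathbb E\|\mathcal L_h(S_n;k)-\Sigma\|^2\ge c\,\frac{V+\Lambda^2\log p}{n}.
$$

The reason is that, in some box, the signs have a sample mean of order $\sqrt{\log(eT)/n}$. This leaves a small multiple of $\Theta$ in $S_n$, whose norm is then enlarged by a factor of order $\Lambda$ under localization.

## 4. Theoretical Results

A direct net argument bounds the stochastic error by $C\Lambda^2(V+\log p)/n$. Three lemmas remove $\Lambda^2$ from the first term. They concern the symmetrized sum
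$$
Z_\nu=\sum_{i=1}^\nu\zeta_i\,\xi_i\xi_i^{\mathsf T}.
$$
Here the $\xi_i\in\mathbb R^N$ are independent, identically distributed and centered, with $\|v^{\mathsf T}\xi_i\|_{\psi_2}\le C\|v\|$ for all $v$. The $\zeta_i$ are independent fair signs, independent of the $\xi_i$.

**Lemma 2.** *Partition $N=mb$ indices into $m$ cells of size $b$. Let $A$ be a symmetric zero-one matrix that is constant on each product of two cells and has at most $D$ ones per row, where $b\le D\le N$. For every even $r\ge4$ and every $\nu\ge N$,*
$$
\mathbb E\|A\circ Z_\nu\|\le C_r\,m^{3/r}\sqrt{\nu D}.
$$

The loss in Lemma 2 is an arbitrarily small power of the number of cells, whatever their size. Standard matrix concentration would lose a logarithm of $N$. This difference allows us to sum over a dyadic decomposition of a monotone window.

**Lemma 3.** *Let $B\subset\mathbb Z^d$ be a box of $N$ sites whose sides are powers of two. Under Assumption 1, $\mathbb E\|M_B\circ Z_\nu\|\le C\sqrt{\nu N}$ for every $\nu\ge N$.*

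Thus the shape has no effect on the order of this bound within one box. It enters through the deviations.

**Lemma 4.** *Under Assumption 1, for any box $B$ of $N$ sites, any $\nu\ge1$ and any $x\ge1$, with probability at least $1-Ce^{-x}$,*
$$
\|M_B\circ Z_\nu\|\le C\big(\mathbb E\|M_B\circ Z_\nu\|+\Lambda\sqrt{\nu x}+N+x\big).
$$

These lemmas and Proposition 1 give the main result.

**Theorem 1.** *Under Assumption 1, if $V\le n$ and $\log p\le n$, then*
$$
\sup_{\mathcal G}\ \mathbb E\|\mathcal L_h(S_n;k)-\mathbb E\mathcal L_h(S_n;k)\|^2\le C\,\frac{V+\Lambda_h^2(k)\log p}{n}.
$$
*If also $2k_\ell\le p_\ell$ for all $\ell$, the reverse inequality holds with $c$ in place of $C$.*

Parseval's identity gives $\Lambda^2\le2^dV$, so Theorem 1 is never worse in order than (2.3). By Lemma 1(a), every monotone shape has stochastic error $O(V/n)$ as long as $\log p\le k_{\max}/\log^2(ek_{\max})$. Beyond that range the shapes can separate.

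We now include the bias and optimize the scales. Put
$$
R_h(k)=\sup_{\mathcal P}\mathbb E\|\mathcal L_h(S_n;k)-\Sigma\|^2,\qquad R_h^*=\min_{1\le k_\ell\le p_\ell}R_h(k),
$$
and consider the regime
$$
\min_\ell p_\ell\ge2n,\qquad \lambda:=\frac{\log p}{n}\le1. \tag{4.1}
$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(i) In regime (4.1),*
$$
R_h^*\asymp\min_{k\in\{1,2,\dots\}^d}\Big\{\sum_{\ell=1}^dk_\ell^{-2\alpha_\ell}+\frac{V(k)}n+\lambda\,\Lambda_h^2(k)\Big\}. \tag{4.2}
$$

*(ii) Let $h$ be fixed and right-continuous. Then $R_h^*/r_{n,p}$ is bounded over regime (4.1) if and only if $\widehat H\in L_1(\mathbb R^d)$. If $\widehat H\notin L_1$, the ratio tends to infinity along every sequence in (4.1) with $n^{1-\gamma}\le\log p=o(n)$.*

The next result gives the exact loss for the two natural hard cutoffs.

**Theorem 3.** *The following hold in regime (4.1).*

*(i) The multi-banding function $h(z)=\prod_\ell\mathbb I\{z_\ell<1\}$ has*
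$$
R_h^*\asymp n^{-\gamma}+\lambda\log^{2d}(e/\lambda).
$$

*(ii) Let $d\ge2$ and $\alpha_1=\dots=\alpha_d=\alpha$. The spherical cutoff $h(z)=\mathbb I\{\|z\|<1\}$ has*
$$
R_h^*\asymp n^{-\frac{2\alpha}{2\alpha+d}}+\lambda^{\frac{2\alpha}{2\alpha+d-1}},
$$
*and no function satisfying Assumptions 1 and 2 has $R_h^*$ of larger order.*

Part (ii) locates the point at which shape starts to matter. When $\log p=O(n^{1/(2\alpha+d)})$, every monotone flat-top function is rate optimal. When $\log p$ is of larger order but still $o(n)$, the spherical cutoff is not.

**Remark.** The multi-banding function has Vitali variation one. Take the scales $k_\ell\asymp n^{\gamma/(2\alpha_\ell)}$ prescribed by Sun, Chen and Qiu (2026), and a lattice with equal sides and $\log p\asymp n/\log n$. All hypotheses of their Lemma 2 and Theorem 1 hold, and the stated bounds tend to zero. By Proposition 1, the risk under (3.1) is at least $c(\log n)^{2d-1}$, which diverges. Theorem 1 supplies the correction: $\log p$ must be multiplied by $\Lambda_h^2(k)$. This example does not concern Gaussian data or their Frobenius norm results.

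**Example (product and radial tapers).** Let $\varphi(x)=2(1-x)_+-(1-2x)_+$ be the linear taper. Each triangle has a nonnegative Fourier transform of integral one. Hence $\prod_\ell\varphi(z_\ell)$ has $\|\widehat H\|_{L_1}\le3^d$ and is rate optimal.

The radial version $\varphi(\|z\|)$ fails the criterion when $d=3$. With $w=\|\omega\|$, integration by parts gives
$$
\widehat H(\omega)=\frac2w\int_0^1x\varphi(x)\sin(2\pi wx)\,dx=\frac{\sin\pi w-2\sin2\pi w}{2\pi^2w^3}+O(w^{-4}),
$$
which is not integrable on $\mathbb R^3$.

The function of Gaspari and Cohn (1999) is positive definite for $d\le3$, so it has $\Lambda=1$. Its stochastic error has the smallest order allowed by Theorem 1, although it has no flat top.

**Example (infinite Vitali variation).** Let $d\ge2$ and $\beta=d-5/4$. Take $h$ radial, non-increasing, smooth in the open unit ball, equal to one near the origin, and equal to $(1-\|z\|^2)_+^\beta$ for $\|z\|\ge1/2$.

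Then $H$ differs from the Bochner–Riesz function by a smooth compactly supported function. Thus $\widehat H(\omega)=O(\|\omega\|^{-(d+1)/2-\beta})$ (Stein and Weiss, 1971, Chapter IV). This is integrable, so $h$ is rate optimal.

Near the sphere, $\partial_1\cdots\partial_dh$ is a nonzero multiple of $z_1\cdots z_d(1-\|z\|^2)^{-5/4}$, which is not integrable. The Vitali variation of $h$ is therefore infinite.

**Example (exponential decay).** A loss can also occur in polynomial dimension. Let $d=1$, $p=n^2$ and $\tau(k)=C_0e^{-k}$. The proof of Theorem 2(i) applies with a worst-case squared bias between $ce^{-2k}$ and $Ce^{-2c_0k}$. The best risk is then of order $n^{-1}\log n$ for the linear taper and $n^{-1}\log n\,(\log\log n)^2$ for banding.

## 5. Conclusion

For sub-Gaussian data, the worst-case stochastic error of a monotone localization function is determined by the volume and the Lebesgue constant of its window. This gives a Fourier criterion for rate optimality and the exact cost of hard cutoffs. The results are worst-case statements, up to constants, for deterministic scales. Sharp constants, data-driven scales and non-monotone windows are not treated.

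## Supplementary Material

### S1. Tools

Write $\|U\|_{L_r}=(\mathbb E\|U\|^r)^{1/r}$. We use five known results.

**(T1)** If $\Pi$ is a fixed orthogonal projection of rank at most $q$, with $q\ge1$, then $\|\Pi Z_\nu\Pi\|_{L_r}\le C_r(\sqrt{\nu q}+q)$. This is Bernstein's inequality applied on a $1/4$-net (Vershynin, 2018, Theorem 2.8.1 and Section 4.4).

**(T2)** For independent centered symmetric matrices $U_i$ and even $w$,
$$
\mathbb E\operatorname{tr}\Big(\sum_iU_i\Big)^w\le C_w\Big\{\operatorname{tr}\Big(\sum_i\mathbb EU_i^2\Big)^{w/2}+\sum_i\mathbb E\operatorname{tr}U_i^w\Big\},
$$
where $C_w$ does not depend on the dimension (Junge and Xu, 2008; Mackey et al., 2014, Section 7).

**(T3)** For fixed $Y_1,\dots,Y_\nu$ in a normed space, let
$$
\Phi=\mathbb E_\zeta\Big\|\sum_i\zeta_iY_i\Big\|,\qquad \Psi=\sup_{a\in\mathcal A}\Big\|\sum_ia_iY_i\Big\|,\qquad \mathcal A=\{a:\|a\|_\infty\le1,\ \|a\|^2\le8x\}.
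$$
Then $\mathbb P_\zeta\{\|\sum_i\zeta_iY_i\|>2\Phi+6\Psi\}\le4e^{-x}$. This is the main theorem of Dilworth and Montgomery-Smith (1993), with their $K$-functional written in dual form.

**(T4)** Let $E$ have probability at least $1/2$ in a product space. With probability at least $1-4\cdot2^{-y}$, there are two points of $E$ such that all but at most $y$ coordinates of the random point agree with one of the two (Talagrand, 1995, Theorem 3.1.1).

**(T5)** Suppose $\|v^{\mathsf T}\xi\|_{\psi_2}\le C\|v\|$ for all $v$. Let $F$ be a seminorm with $F\le\|\cdot\|$, and let $g$ be standard Gaussian. Then $F(\xi)\le C\{\mathbb EF(g)+\sqrt x\}$ with probability at least $1-2e^{-x}$. This is Talagrand's comparison theorem (Vershynin, 2018, Theorems 8.5.5 and 8.6.1).

We also use the usual reduction to boxes. Tile $\mathbb Z^d$ by boxes with sides $k_\ell$. The matrix $M$ links two tiles only if their offset lies in $\{-1,0,1\}^d$. For each offset, the corresponding blocks occupy disjoint rows and disjoint columns. Hence
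$$
\|M\circ A\|\le3^d\sup_B\|(M\circ A)_B\|, \tag{S1}
$$
where $B$ ranges over the unions of tiles that form boxes with sides $2k_\ell$.

### S2. Proof of Lemma 1

(a) Suppose $k_1=k_{\max}$, and write $K(\theta)=\sum_{\delta'}K_{\delta'}(\theta_1)e^{2\pi\mathrm i\,\delta'\cdot\theta'}$, where primes denote the other coordinates. By monotonicity, each $K_{\delta'}$ is a combination of Dirichlet kernels of order below $k_1$, with nonnegative weights of sum at most one. Hence $|K_{\delta'}(\theta_1)|\le\min(2k_1,|\theta_1|^{-1})$.

There are at most $2^{d-1}V/k_1$ nonzero terms. Cauchy–Schwarz and Parseval in $\theta'$ give
$$
\Lambda\le(2^{d-1}V/k_1)^{1/2}\int_{-1/2}^{1/2}\min(2k_1,|\theta_1|^{-1})\,d\theta_1,
$$
which is the first bound.

On each line parallel to the coordinate vector $e_\ell$, the weights have total variation at most two. Since they lie in $[0,1]$, for every integer $u\ge1$ we obtain
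$$
\int|K|^2|e^{2\pi\mathrm iu\theta_\ell}-1|^2d\theta=\sum_\delta\big|H((\delta+ue_\ell)/k)-H(\delta/k)\big|^2\le CuV/k_\ell .
$$
Take $u=2^{j-1}$ and sum over $\ell$. The integral of $|K|^2$ over the shell $2^{-j-1}<\|\theta\|_\infty\le2^{-j}$ is then at most $C2^jV/k_{\min}$. Cauchy–Schwarz on each shell gives
$$
\Lambda\le C(V/k_{\min})^{1/2}\sum_{j\ge1}2^{-j(d-1)/2},
$$
and the series converges for $d\ge2$.

(b) Let $H_k$ equal $H(\delta/k)$ on the cell $(\delta+[-1/2,1/2)^d)/k$. With $x=1/k_{\min}$, both $H(z)$ and $H_k(z)$ lie between $h(|z|+x\mathbf 1)$ and $h((|z|-x\mathbf 1)_+)$. By translation in each orthant, the integrals of these two functions differ by at most $Cx$. Thus $\|H_k-H\|_{L_2}^2\le C/k_{\min}$. Also,
$$
\widehat H_k(\omega)=V^{-1}K(\omega/k)\prod_\ell\frac{\sin(\pi\omega_\ell/k_\ell)}{\pi\omega_\ell/k_\ell},
$$
so $\int_{\|\omega\|\le R}|\widehat H_k|\le\Lambda$. Plancherel and Cauchy–Schwarz bound $\int_{\|\omega\|\le R}|\widehat H_k-\widehat H|$ by $CR^{d/2}k_{\min}^{-1/2}$.

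(c) We may assume $\widehat H\in L_1$. Its inverse transform $G$ is continuous, even in each coordinate, and equal to $H$ almost everywhere. For $z\ge0$, choose $z^{(j)}\in z+(0,1/j)^d$ at which the two agree. Monotonicity and right-continuity give $h(z^{(j)})\to h(z)$, so $G=H$ everywhere.

Therefore $H(\delta/k)=\int\widehat H(\omega)e^{2\pi\mathrm i\,\delta\cdot(\omega/k)}d\omega$ for every $\delta$. Comparing Fourier coefficients shows that $K(\theta)d\theta$ is the image of $\widehat H(\omega)d\omega$ under $\omega\mapsto-\omega/k$ modulo $\mathbb Z^d$. Taking images does not increase total variation. ∎

### S3. Proof of Proposition 1

Every conditional covariance in (3.1) lies between $\sigma I/2$ and $3\sigma I/2\preceq\rho^{-1}I$. The Gaussian tail bound gives (2.1). Averaging over $\eta$ gives $\Sigma=\sigma I=M\circ\Sigma$.

*The term $V$.* Write
$$
S_n=\frac1n\sum_iX_iX_i^{\mathsf T}-\frac1{n(n-1)}\sum_{i\ne i'}X_iX_{i'}^{\mathsf T}. \tag{S2}
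$$
The two parts are entrywise uncorrelated. Given $\eta$, the variance of $X(s)X(t)$ is at least the product of the two conditional variances, and hence at least $\sigma^2/4$. Thus $\operatorname{var}(\hat\sigma_{st})\ge\sigma^2/(4n)$. Taking $s$ to be a corner of the lattice,
$$
\mathbb E\|M\circ(S_n-\Sigma)\|^2\ge\sum_tM_{st}^2\operatorname{var}(\hat\sigma_{st})\ge cV/n. \tag{S3}
$$

*The term $\Lambda^2\log p$.* On $\mathbb Z^d$, the operator $M\circ\Theta$ has the continuous symbol $K*\operatorname{sgn}K$, whose value at zero is $\Lambda$. By (S1) and translation invariance, $\|(M\circ\Theta)_{B_j}\|\ge3^{-d}\Lambda$ for every $j$.

Let $\bar\eta_j$ be the mean of the $n$ signs of box $j$. By (S2), the expectation of $S_n-\Sigma$ given all the signs is $(\sigma/2)\sum_j\bar\eta_j\Theta_{B_j}$. Jensen's inequality yields
$$
\mathbb E\|M\circ(S_n-\Sigma)\|^2\ge c\Lambda^2\,\mathbb E\max_{j\le T}\bar\eta_j^2\ge c\Lambda^2\log(eT)/n. \tag{S4}
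$$

To verify the last step, let $q=\min\{n,\max(1,\lfloor\log_2T\rfloor)\}$. Then $q\asymp\log(eT)$, because $\log T\le n$. Split the observations into $q$ groups of size at least $\lfloor n/q\rfloor$. Represent each group sum of signs as its modulus times an independent fair sign. With probability at least $1/2$, all $q$ of these signs are positive in some box. Each modulus has mean at least $c\sqrt{n/q}$. Hence $\mathbb E\max_j|n\bar\eta_j|\ge c\sqrt{nq}$.

Finally, $p\le4^dVT$, and Lemma 1(a) gives $\Lambda^2\log(4^dV)\le CV$. So $\Lambda^2\log p\le\Lambda^2\log T+CV$, and (S3) and (S4) complete the proof. ∎

### S4. Proof of Lemma 2

Put $a_\nu=\|A\circ Z_\nu\|_{L_r}$, which is non-decreasing in $\nu$ by Jensen's inequality. We show that
$$
a_{2\nu}\le2^{1/r}a_\nu+C_rm^{1/r}(\sqrt{\nu D}+D)\qquad\text{for }\nu\ge b. \tag{S5}
$$
The idea is that one half of the sample has few large eigenvalues, and the other half acts weakly on their eigenspace.

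*Step 1: few eigenvalues are large.* Let $Y=A\circ\xi\xi^{\mathsf T}$, and let $A_s$ be row $s$ of $A$. For a unit vector $v$, Cauchy–Schwarz gives
$$
\mathbb E\|Yv\|^2=\sum_s\mathbb E\,\xi(s)^2\langle\xi,A_s\circ v\rangle^2\le C\sum_s\|A_s\circ v\|^2\le CD.
$$
This is the variance bound of Chen, Gittens and Tropp (2012, Lemma 4.1).

Set $w=r^2$. The expansion of $\operatorname{tr}Y^w$ has at most $ND^{w-1}$ nonzero terms. Each has expectation at most $C_r$ by Hölder's inequality. By (T2), the matrix $W=A\circ Z_\nu$ satisfies
$$
\mathbb E\operatorname{tr}W^w\le C_rN\{(\nu D)^{w/2}+\nu D^{w-1}\}\le C_rN(\sqrt{\nu D}+D)^w.
$$

Let $\vartheta=C_r'm^{1/r}(\sqrt{\nu D}+D)$. Let $P$ project onto the eigenvectors of $W$ whose eigenvalues exceed $\vartheta$ in modulus, and let $q$ be its rank. For $C_r'$ large enough, $\mathbb Eq\le\vartheta^{-w}\mathbb E\operatorname{tr}W^w\le Nm^{-r}$. Hence
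$$
\mathbb Eq^r\le N^{r-1}\mathbb Eq\le b^r. \tag{S6}
$$

*Step 2: an independent copy on the range of $P$.* Let $W'=A\circ Z_\nu'$ be an independent copy of $W$. For a cell $J$, let $\Pi_J$ be the coordinate projection onto $J$. Let $\Gamma_J$ be the coordinate projection onto the common support of the rows of $A$ indexed by $J$. Then
$$
\Pi_JW'=\Pi_JZ_\nu'\Gamma_J,\qquad\sum_J\Gamma_J\preceq(D/b)I.
$$
Let $E_J$ project onto $\operatorname{ran}\Pi_J+\Gamma_J(\operatorname{ran}P)$, a space of dimension at most $b+q$. For a unit vector $v\in\operatorname{ran}P$,
$$
\|W'v\|^2=\sum_J\|\Pi_JZ_\nu'\Gamma_Jv\|^2\le\frac Db\max_J\|E_JZ_\nu'E_J\|^2 .
$$
Apply (T1) conditionally on $W$, and bound the $r$th power of the maximum by the sum over the $m$ cells. With (S6) and $\nu\ge b$, this gives
$$
\|W'P\|_{L_r}\le C_rm^{1/r}\sqrt{D/b}\,(\sqrt{\nu b}+b)\le C_rm^{1/r}\sqrt{\nu D}. \tag{S7}
$$

*Step 3: doubling.* With $Q=I-P$,
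$$
W+W'=(PWP+QW'Q)+QWQ+(W'P+PW'Q).
$$
The first bracket is block diagonal, so
$$
\|W+W'\|\le\max(\|W\|,\|W'\|)+\vartheta+2\|W'P\|.
$$
The sum $W+W'$ has the law of $A\circ Z_{2\nu}$. Taking $L_r$ norms and using (S7) proves (S5).

*Step 4: iteration.* Each block row of $A$ has at most $D/b$ nonzero blocks. Thus $\|A\circ Z_b\|\le(D/b)\max_{J,J'}\|(Z_b)_{J\cup J'}\|$, and (T1) gives $a_b\le C_rm^{2/r}D$.

Since $2^{1/r}<\sqrt2$, iterating (S5) gives, for $\nu=2^jb$,
$$
a_\nu\le C_rm^{2/r}\{(\nu/b)^{1/r}D+\sqrt{\nu D}\}.
$$
For $\nu\ge D$ we have $(\nu/b)^{1/r}D\le m^{1/r}(\nu/D)^{1/r}D\le m^{1/r}\sqrt{\nu D}$. Monotonicity of $a_\nu$ extends the bound to every $\nu\ge N$. ∎

### S5. Proof of Lemma 3

Since $h=\int_0^1\mathbb I\{h>y\}dy$, it suffices to treat $M_{st}=\mathbb I\{|s-t|\in\Omega\}$. Here $\Omega\subset\{0,1,\dots\}^d$ is closed under decreasing coordinates.

Let $B$ have sides $L_\ell$, with $\max_\ell L_\ell=2^{j_*}$. For $0\le j\le j_*$, partition $B$ into cells with sides $b_\ell=\max(2^{-j}L_\ell,1)$. There are $m_j\le2^{jd}$ cells.

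On each product of two cells, let $M^{(j)}$ equal the minimum of $M$ over that product. Put $M^{(-1)}=0$ and $\Delta_j=M^{(j)}-M^{(j-1)}$. Then $M_B=\sum_{j=0}^{j_*}\Delta_j$. Each $\Delta_j$ is a symmetric zero-one matrix that is constant on products of cells of level $j$.

Fix $j<j_*$. Call a pair of cells *mixed* if $M$ is not constant on their product. The matrix $\Delta_{j+1}$ is supported on the mixed pairs. Whether a pair is mixed depends only on the absolute offset $a\in\prod_\ell\{0,\dots,L_\ell/b_\ell-1\}$ between its cells. At offset $a$, the lags satisfy
$$
a_\ell b_\ell-(b_\ell-1)\le|s_\ell-t_\ell|\le a_\ell b_\ell+(b_\ell-1).
$$

Let $u\ne0$ be the indicator vector of the directions with $b_\ell\ge2$. For $i\ge2$, every lag at offset $a+iu$ dominates every lag at offset $a$, coordinatewise. If $a$ is mixed, one of its lags lies outside $\Omega$, so all lags at $a+iu$ lie outside $\Omega$. Hence each line in direction $u$ contains at most two mixed offsets.

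The first offset on such a line has $a_\ell=0$ for some $\ell$ with $u_\ell=1$, and $L_\ell/b_\ell=2^j$ for those $\ell$. There are therefore at most $d\,2^{-j}m_j$ lines. Allowing for the $2^d$ sign patterns, each cell has at most $2^{d+1}d\,2^{-j}m_j$ mixed partners.

It follows that every row of $\Delta_j$ has at most $C2^{-j}N$ ones, for every $j\ge0$. Apply Lemma 2 with $r=12d$ to each nonzero $\Delta_j$, taking $D$ to be its largest row sum. This gives
$$
\mathbb E\|M_B\circ Z_\nu\|\le C\sum_{j\ge0}2^{j/4}\sqrt{\nu2^{-j}N}\le C\sqrt{\nu N}.\qquad∎
$$

### S6. Proof of Lemma 4

Let $Y_i=M_B\circ\xi_i\xi_i^{\mathsf T}$, and define $\Phi,\Psi,\mathcal A$ as in (T3). Then $\mathbb E\Phi=\mathbb E\|M_B\circ Z_\nu\|$.

Apply (T4) to $E=\{\Phi\le2\mathbb E\Phi\}$ with $y=8x$. Outside an event of probability $4e^{-x}$, the indices split into three sets. On each of the first two, the sample agrees with a point of $E$. The third has at most $8x$ elements, so it contributes at most $\Psi$. Deleting terms does not increase a Rademacher average, and hence $\Phi\le4\mathbb E\Phi+\Psi$. Together with (T3), this gives
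$$
\mathbb P\{\|M_B\circ Z_\nu\|>8\mathbb E\Phi+8\Psi\}\le8e^{-x}. \tag{S8}
$$

It remains to bound $\Psi$. For a unit vector $v$, put $G_v=M_B\circ vv^{\mathsf T}$ and $Q_v=(G_v^2)^{1/2}$. Then $\|Q_v\|\le\|G_v\|_F\le1$.

With $v_\theta(s)=v(s)e^{-2\pi\mathrm i\,s\cdot\theta}$ we have $G_v=\int K(\theta)v_\theta v_\theta^*\,d\theta$, so $\operatorname{tr}Q_v\le\Lambda$. Moreover,
$$
|v^{\mathsf T}Y_iv|=|\xi_i^{\mathsf T}G_v\xi_i|\le\xi_i^{\mathsf T}Q_v\xi_i .
$$

Let $\mathcal V$ be a $1/4$-net of the unit sphere with at most $9^N$ points. For $\xi=(\xi_1,\dots,\xi_\nu)$, define
$$
F_v(\xi)=\sup_{a\in\mathcal A}\Big(\sum_i|a_i|\,\xi_i^{\mathsf T}Q_v\xi_i\Big)^{1/2},\qquad F=\max_{v\in\mathcal V}F_v .
$$
These are seminorms on $\mathbb R^{\nu N}$ bounded by the Euclidean norm, and $\Psi\le2F(\xi)^2$.

For a standard Gaussian vector $g=(g_1,\dots,g_\nu)$ we have $\mathbb E(g_i^{\mathsf T}Q_vg_i)^2\le3\Lambda^2$. By Cauchy–Schwarz, $\mathbb EF_v(g)^2\le\Lambda\sqrt{24\nu x}$. Each $F_v$ is 1-Lipschitz, so Gaussian concentration gives
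$$
\mathbb EF(g)\le(\Lambda\sqrt{24\nu x})^{1/2}+\sqrt{2N\log9}.
$$
The concatenated vector $\xi$ satisfies the hypothesis of (T5), because its blocks are independent, centered and sub-Gaussian. Thus $\Psi\le C(\Lambda\sqrt{\nu x}+N+x)$ with probability at least $1-2e^{-x}$. Combining this with (S8) proves the lemma. ∎

### S7. Proof of Theorem 1

The lower bound is Proposition 1.

For the upper bound, let $\xi_1,\xi_2,\dots$ be independent copies of $(X_1-X_2)/\sqrt2$, extended by zero outside $\mathcal S$. They are centered and sub-Gaussian, with covariance $\Sigma$. The matrix $S_n$ is the average, over permutations of the sample, of matrices distributed as $\lfloor n/2\rfloor^{-1}\sum_{i\le n/2}\xi_i\xi_i^{\mathsf T}$. Jensen's inequality, symmetrization and monotonicity in $\nu$ give
$$
\mathbb E\|M\circ(S_n-\Sigma)\|^2\le Cn^{-2}\,\mathbb E\|M\circ Z_\nu\|^2,\qquad\nu=4^dn.
$$

At most $2^dp$ of the boxes in (S1) meet $\mathcal S$. Enlarge each one so that its sides are powers of two smaller than $4k_\ell$. It then has $N\le4^dV\le\nu$ sites.

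Apply Lemmas 3 and 4 with $x=\log(2^dp)+y$, take a union bound over the boxes, and integrate over $y>0$. This gives
$$
\mathbb E\|M\circ Z_\nu\|^2\le C(nV+\Lambda^2n\log p+V^2+\log^2p)\le Cn(V+\Lambda^2\log p),
$$
where the last step uses $V\le n$, $\log p\le n$ and $\Lambda\ge1$. ∎

### S8. Proof of Theorem 2

(i) Suppose first that $V(k)\le n$, so that $2k_\ell\le p_\ell$. Bounding the spectral norm by the largest absolute row sum, Assumption 2 gives
$$
\|M\circ\Sigma-\Sigma\|\le\tau(\lfloor c_0k\rfloor)\le C\sum_\ell k_\ell^{-\alpha_\ell}.
$$

Conversely, choose sites $s$ and $t=s+k_\ell e_\ell$. Modify $\sigma I$ by setting the entries $(s,t)$ and $(t,s)$ equal to $\min(\sigma,C_0)k_\ell^{-\alpha_\ell}$. The Gaussian law with this covariance lies in $\mathcal P$, and $M_{st}=0$. Hence $R_h(k)\ge ck_\ell^{-2\alpha_\ell}$ for each $\ell$.

The law (3.1) also lies in $\mathcal P$. Theorem 1 and Proposition 1 now show that $R_h(k)$ has the order of the expression in braces in (4.2).

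If $V(k)>n$, that expression exceeds one. Also $R_h(k)\ge c$, because (S3) holds for $\mathcal N(0,\sigma I)$ whenever $k_\ell\le p_\ell$. At $k=\mathbf 1$ both quantities are at most $C$. So the scales with $V(k)>n$ do not affect the order of either minimum.

(ii) If $\widehat H\in L_1$, take $k_\ell=\lceil n^{\gamma/(2\alpha_\ell)}\rceil$ in (4.2). Lemma 1(c) gives $R_h^*\le C(n^{-\gamma}+\lambda\|\widehat H\|_{L_1}^2)$.

Now take a sequence with $n^{1-\gamma}\le\log p=o(n)$, so that $r_{n,p}\asymp\lambda\to0$. Suppose $R_h^*/r_{n,p}$ is bounded along a subsequence. Along it, the minimizers in (4.2) have $k_{\min}\to\infty$ and bounded $\Lambda_h(k)$. Apply Lemma 1(b) with $R$ fixed, and then let $R\to\infty$. This shows that $\widehat H\in L_1$. ∎

### S9. Proof of Theorem 3

(i) The kernel is a product of Dirichlet kernels, so $\Lambda\asymp\prod_\ell\log(ek_\ell)$. For the upper bound, take $k_\ell=\lceil\max(n^{-\gamma},\lambda)^{-1/(2\alpha_\ell)}\rceil$ in (4.2).

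For the lower bound, the first two terms in (4.2) always sum to at least $n^{-\gamma}$. Indeed, if $k_\ell^{-2\alpha_\ell}<n^{-\gamma}$ for all $\ell$, then $V/n>n^{-\gamma}$.

If $k_\ell^{-2\alpha_\ell}\ge\sqrt\lambda$ for some $\ell$, the first term is at least $c\lambda\log^{2d}(e/\lambda)$. Otherwise $\log(ek_\ell)\ge c\log(e/\lambda)$ for every $\ell$, and the third term has that lower bound.

(ii) For any $h$ satisfying the assumptions, take all scales equal to
$$
\kappa=\big\lceil\min\{n^{1/(2\alpha+d)},\lambda^{-1/(2\alpha+d-1)}\}\big\rceil .
$$
Lemma 1(a) gives $\Lambda^2\le C\kappa^{d-1}$, and (4.2) gives the upper bound.

For the ball, $\widehat H(\omega)=\|\omega\|^{-d/2}J_{d/2}(2\pi\|\omega\|)$. The asymptotics of the Bessel function give $\int_{\|\omega\|\le R}|\widehat H|\ge cR^{(d-1)/2}$ for $R\ge1$.

Apply Lemma 1(b) with $R$ a sufficiently small constant multiple of $k_{\min}$, and use $\Lambda\ge1$ if this $R$ is below one. This shows that $\Lambda^2\ge ck_{\min}^{d-1}$ for every $k$, including unequal scales. The expression in (4.2) is therefore at least
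$$
c\big(k_{\min}^{-2\alpha}+k_{\min}^d/n+\lambda k_{\min}^{d-1}\big).
$$
Balancing the first term against each of the other two gives the lower bound. ∎

## References

Al-Ghattas, O., Chen, J., Sanz-Alonso, D. and Waniorek, N. (2024). Optimal estimation of structured covariance operators. arXiv:2408.02109.

Bennett, G. (1977). Schur multipliers. *Duke Math. J.* **44**.

Bickel, P. J. and Levina, E. (2008). Regularized estimation of large covariance matrices. *Ann. Statist.* **36**.

Cai, T. T., Ren, Z. and Zhou, H. H. (2013). Optimal rates of convergence for estimating Toeplitz covariance matrices. *Probab. Theory Related Fields* **156**.

Cai, T. T., Zhang, C.-H. and Zhou, H. H. (2010). Optimal rates of convergence for covariance matrix estimation. *Ann. Statist.* **38**.

Chen, R. Y., Gittens, A. and Tropp, J. A. (2012). The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Inf. Inference* **1**.

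Dilworth, S. J. and Montgomery-Smith, S. J. (1993). The distribution of vector-valued Rademacher series. *Ann. Probab.* **21**.

Gaspari, G. and Cohn, S. E. (1999). Construction of correlation functions in two and three dimensions. *Q. J. R. Meteorol. Soc.* **125**.

Huang, H.-H., Ing, C.-K. and Tsay, R. S. (2026). Adaptive banding and tapering estimation for high-dimensional covariance matrices under operator norm. arXiv:2612.19313.

Junge, M. and Xu, Q. (2008). Noncommutative Burkholder/Rosenthal inequalities II: applications. *Israel J. Math.* **167**.

Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.* **34**.

Levina, E. and Vershynin, R. (2012). Partial estimation of covariance matrices. *Probab. Theory Related Fields* **153**.

Mackey, L., Jordan, M. I., Chen, R. Y., Farrell, B. and Tropp, J. A. (2014). Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.* **42**.

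Stein, E. M. and Weiss, G. (1971). *Introduction to Fourier Analysis on Euclidean Spaces.* Princeton Univ. Press.

Sun, H.-X., Chen, S. X. and Qiu, Y. (2026). Localization estimator for high dimensional tensor covariance matrices. arXiv:2601.06989, version of January 2026.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* **81**.

Trigub, R. M. and Belinsky, E. S. (2004). *Fourier Analysis and Approximation of Functions.* Kluwer.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge Univ. Press.

Xiao, L. and Bunea, F. (2014). On the theoretic and practical merits of the banding estimator for large covariance matrices. arXiv:1402.0844.
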